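# Tail Probabilities of Spurious Correlations in Ridge Regression: Exact Asymptotics Beyond Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model trained on a core feature and a spurious feature picks up an amount $\mathcal C$ of spurious correlation that depends on the training set. For Gaussian inputs of dimension $2d$ and linear labels, Bombari and Mondelli bounded by $Cd\exp(-dt^4/C)$ the probability that $\mathcal C$ deviates by $t$ from a deterministic value. We compute this probability. With $n$ samples and $t$ below a constant, the upper tail equals $\bar\Phi(\sqrt{2nI(t)})(1+O(t+n^{-1/2}))$, where $\bar\Phi$ is the normal tail and $I$ is obtained from an explicit functional of the data distribution. The formula extends to arbitrary noisy sub-Gaussian labels and to a class of inputs that includes Gaussian mixtures. The exponent $nI(t)$ remains exact to leading order for every non-degenerate sub-Gaussian distribution, with no independence or concentration assumption on the coordinates. A Berry–Esseen bound with explicit variance follows.

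## 1 Introduction

A predictor can exploit features that accompany the label in the training set without determining it, such as the background of an image [10, 20]. The extent to which it does so varies from one training set to another. A guarantee on robustness or fairness should therefore give both the typical reliance on such features and the probability of exceeding it.

Bombari and Mondelli [4] study ridge regression on inputs $z=[x,y]$, where $x\in\mathbb R^d$ is the core feature and $y\in\mathbb R^d$ is spurious. They measure the reliance on $y$ by a covariance $\mathcal C$, recalled in Section 3. Their main theorem assumes well-conditioned Gaussian inputs, linear labels and $n=\Theta(d)$. It provides a deterministic value $\mathcal C^\Sigma$ such that

$$
\mathbb P\big(|\mathcal C-\mathcal C^\Sigma|\ge t\big)\le Cd\exp(-dt^4/C),\qquad 0<t<1/2. \tag{1}
$$

For Gaussian and other concentrated data, known tools already give deviations of order $n^{-1/2}$ (see Section 2). They do not identify the exponent in (1), and still less the probability itself. We determine both.

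- We compute the Laplace transform $\mathbb E e^{ns\mathcal C}$ on a fixed interval of values of $s$, for every sub-Gaussian joint law of inputs and labels (Theorem 2).
- We deduce a sub-Gaussian tail bound and the exact large deviation exponent. Under a condition on cubic forms, which the model of [4] satisfies, we obtain the tail probability with relative error $O(t+n^{-1/2})$ (Theorem 1). This is the accuracy of Cramér's theorem for sums of independent variables [7].
- We specialize the result to the model of [4], where it implies (1) and gives the variance in closed form (Proposition 5.2). Outside that model, $\mathcal C^\Sigma$ can have the wrong sign (Proposition 5.3).

## 2 Related work

**High-dimensional regression.** The bound (1) is derived from work of Han and Xu [13]. For independent non-Gaussian coordinates they obtain polynomial tails, and they remark that exponential tails would likely need other methods. Deterministic equivalents with error $n^{-1/2}$, up to small factors, are known for independent coordinates [14] and under concentration of quadratic forms [5, 18]. For Lipschitz-concentrated data, the estimator concentrates around its mean with tail $Ce^{-cnt^2}$ [23]. These results bound deviations from above. When quadratic forms do not concentrate, even the typical behavior depends on more than the covariance [8]. The equation for $Q$ in (4) below is a canonical equation of the type studied by Girko [11].

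**Fluctuations and large deviations.** Central limit theorems are available for bilinear forms of resolvents with independent or elliptical coordinates [3, 24], for subsampled ridge regression [15], and for regularized M-estimators [16]. They concern deviations of order $n^{-1/2}$. For larger deviations, saddlepoint approximations of M-estimators are classical in fixed dimension [9]. In proportional dimension, exponential-scale computations use rotational invariance [12] or the Kac–Rice formula for Gaussian designs [1, 17]. To our knowledge, no earlier result identifies the tail exponent of a linear functional of the ridge estimator for general non-Gaussian data in this regime.

**Techniques.** Revealing the samples one at a time, while replacing the unrevealed ones by a deterministic equivalent, is an idea of Cheng and Montanari [5]. We apply it to exponential moments, which requires a different equivalent. The form of our functional is suggested by the supersymmetric representation of Parisi and Sourlas [19] and the effective action of [6], although the proofs use neither. The passage from Laplace transforms to tails follows the classical tilting method [2, 7].

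## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The sub-Gaussian norm $\|\cdot\|_{\psi_2}$ of a vector is the supremum over its unit projections. Transposition does not conjugate. The standard normal tail is $\bar\Phi$. Positive constants $C,c,s_0,t_0,\dots$, and those implicit in $O(\cdot)$, depend only on the regularization $\lambda$ and on the constant $L$ in the assumptions. Throughout, $n$ is larger than such a constant.

**Setting.** The samples $(z_i,g_i)$, $i\le n$, are i.i.d. copies of $\zeta=(z,g)$, with input $z=[x,y]\in\mathbb R^D$, $D=2d$, and label $g\in\mathbb R$. For fixed $\lambda>0$, the ridge estimator is

$$
\hat\theta=\Big(\lambda I+\frac1n\sum_{i=1}^n z_iz_i^\top\Big)^{-1}\frac1n\sum_{i=1}^n g_iz_i .
$$

**Spurious correlations.** Take a test sample and replace its core feature by an independent copy $\tilde x$. Following [4], $\mathcal C$ is the covariance, given the training set, between the resulting prediction and the original label:

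$$
\mathcal C=\operatorname{Cov}\big([\tilde x,y]^\top\hat\theta,\ g\big)=\beta^\top\hat\theta,\qquad \beta=[0,\operatorname{Cov}(y,g)]. \tag{2}
$$

Our proofs treat $\beta$ as an arbitrary bounded deterministic vector, so they apply to every linear functional of $\hat\theta$.

## 4 Precise tails for linear regression

**Assumption 1 (Data distribution).** $D\le Ln$ and $\|\zeta\|_{\psi_2}\le L$.

The data need not be centered, and the label may depend on the input in any way. For two-sided estimates we add a second condition.

**Assumption 2 (Non-degeneracy).** $\operatorname{Var}(g\mid z)\ge 1/L$ almost surely, $\mathbb E[zz^\top]\succeq I/L$, and $\|\beta\|\ge1/L$.

The first two requirements hold in [4]. The third is a normalization, since $\mathcal C$ is linear in $\beta$. Our error terms involve

$$
\gamma=1+\frac1n\sup_{\|T\|_F\le1}\mathbb E\langle T,z^{\otimes3}\rangle^2 . \tag{3}
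$$

By Proposition 5.1, $\gamma\le C\sqrt n$ always, and $\gamma\le C$ for Gaussian data and Gaussian mixtures with bounded means and covariances.

**Warm-up: the center and the variance.** For a vector $\mu$ and symmetric matrices $V$ and $Q\succ0$, define the random variables

$$
r=z^\top\mu-g,\qquad v=\frac{z^\top Vz}{n},\qquad \kappa=\frac{z^\top Qz}{n},\qquad w=\frac1{1+\kappa}.
$$

Let $(\mu_*,V_*,Q_*)$ solve

$$
Q^{-1}=\lambda I+\mathbb E[wzz^\top],\qquad \mu=Q\,\mathbb E[wgz],\qquad \mathcal D(V)=\mathbb E[w^2r^2zz^\top], \tag{4}
$$

where $\mathcal D(H)=Q^{-1}HQ^{-1}-n^{-1}\mathbb E[w^2(z^\top Hz)zz^\top]$. At this solution, put

$$
f=z^\top Q\beta,\qquad H=\mathcal D^{-1}\big(\mathbb E[w^2rfzz^\top]\big),\qquad h=z^\top Hz/n,
$$

and define

$$
\mathcal C^*=\beta^\top\mu_*,\qquad
\varsigma^2=\operatorname{Var}\big(w(rf+h)\big)+\mathbb E[w^2vf^2]+\frac1n\operatorname{tr}\big(H\mathcal D(H)\big). \tag{5}
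$$

**General case: the rate function.** Rare training sets are described by more variables. Consider triples $X=(\phi,G,Q)$, where

$$
\phi=[\mu,\nu]\in\mathbb C^{2D},\qquad G=\begin{pmatrix}V&P\\P^\top&U\end{pmatrix}\in\mathbb C^{2D\times2D},\qquad Q\in\mathbb C^{D\times D},
$$

and $G,Q$ are symmetric. Set $\|X\|=\|\phi\|+\|G\|+\|Q\|$. Let $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $\mathbf J=J\otimes I_D$ and $\mathbf z=I_2\otimes z\in\mathbb R^{2D\times2}$. A sample sees $X$ through six scalars:

$$
m=\binom r\eta=\binom{z^\top\mu-g}{z^\top\nu},\qquad
K=\begin{pmatrix}v&\pi\\\pi&u\end{pmatrix}=\frac{\mathbf z^\top G\mathbf z}{n},\qquad \kappa=\frac{z^\top Qz}{n}.
$$

Define the random weight

$$
F(X)=\frac{1+\kappa}{\sqrt{\det(I+JK)}}\exp\Big(-\frac12m^\top(J+K)^{-1}m\Big)
$$

and the deterministic functional

$$
S(X)=s\beta^\top\mu-\lambda\nu^\top\mu+\frac1n\Big[\lambda\operatorname{tr}(Q-P)+\frac12\log\det(\mathbf JG)-\log\det Q\Big]+\log\mathbb EF(X). \tag{6}
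$$

We call a real triple *untilted* if $\nu=0$, $U=0$ and $P=Q\succ0$, and we denote it by $[\mu,V,Q]$. At such a point $F\equiv1$. Logarithms and square roots are continued from their real values there.

**Proposition 4.1.** *Under Assumption 1, the system (4) has a unique solution with $Q\succ0$. There are $\varepsilon,s_0>0$ such that, for complex $|s|\le s_0$, the functional $S$ has exactly one critical point within distance $\varepsilon$ of $[\mu_*,V_*,Q_*]$. The critical value $\Lambda(s)$ is holomorphic, bounded by $C$, and real for real $s$. Moreover,*

$$
\Lambda(0)=0,\qquad\Lambda'(0)=\mathcal C^*,\qquad\Lambda''(0)=\varsigma^2 .
$$

The proof, in Appendix B, constructs the critical point by a contraction. The rate function is

$$
I(t)=\max_{-s_0\le s\le s_0}\big\{s(\mathcal C^*+t)-\Lambda(s)\big\}.
$$

**Theorem 1.** *Let Assumption 1 hold.*

*(i) For all $t\ge0$,*
$$
\mathbb P(|\mathcal C-\mathcal C^*|\ge t)\le C\exp\big(-cn\min(t^2,t)\big).
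$$

*If Assumption 2 also holds, there is $t_0>0$ such that $I(t)=t^2/(2\varsigma^2)+O(|t|^3)$ for $|t|\le t_0$, and the following hold for either sign.*

*(ii) For $0\le t\le t_0/\gamma$,*
$$
\mathbb P\big(\pm(\mathcal C-\mathcal C^*)\ge t\big)=\bar\Phi\Big(\sqrt{2nI(\pm t)}\Big)\Big(1+O\big(\gamma(t+n^{-1/2})\big)\Big).
$$

*(iii) For $0\le t\le t_0$, whatever the value of $\gamma$,*
$$
\log\mathbb P\big(\pm(\mathcal C-\mathcal C^*)\ge t\big)=-nI(\pm t)+O\big(1+(nt^2)^{3/4}\big).
$$

*(iv) The Kolmogorov distance between $\sqrt n(\mathcal C-\mathcal C^*)/\varsigma$ and a standard normal variable is at most $C\gamma/\sqrt n$.*

Part (i) replaces $t^4$ by $t^2$ in (1) and removes the factor $d$, using sub-Gaussianity alone. Part (iii) shows that $nI(t)$ is the true exponent as soon as $t\gg n^{-1/2}$. When $\gamma$ is bounded, part (ii) gives the probability up to a factor $1+o(1)$ for every $t=o(1)$, and up to a factor close to one for small constant $t$.

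Theorem 1 rests on the following estimate, proved in Appendix C.

**Theorem 2.** *Under Assumption 1, for real $|s|\le s_0$,*

$$
\big|\log\mathbb Ee^{ns\mathcal C}-n\Lambda(s)\big|\le C\gamma|s|+Ce^{-cn}. \tag{7}
$$

*If Assumption 2 also holds, then for complex $s=a+i\omega$ with $|s|\le s_0$,*

$$
\big|\mathbb Ee^{ns\mathcal C}-e^{n\Lambda(s)}\big|\le Ce^{n\Lambda(a)+C\gamma|a|}\Big(\frac{\gamma|s|}{1+n\omega^2}+e^{-cn}\Big). \tag{8}
$$

**Proof sketch.** *Step 1.* We extend (6) to the situation where some samples have been revealed. The critical value $\Psi$ equals $\Lambda(s)$ when none is revealed, and $s\mathcal C$ when all are.

*Step 2.* Revealing a sample changes the critical point by an amount of order one. An explicit low-rank update captures this change, and shows that $e^{n\Psi}$ is multiplied by $F/\mathbb EF$, up to a relative error $O(\gamma|s|/n)$ in mean.

*Step 3.* The factor $F/\mathbb EF$ has mean one, so $e^{n\Psi}$ is nearly a martingale. Summing the $n$ errors gives the result.

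## 5 Role of the data distribution

We first bound $\gamma$. A law has Poincaré constant at most $L$ if $\operatorname{Var}\varphi(z)\le L\,\mathbb E\|\nabla\varphi(z)\|^2$ for all smooth $\varphi$. The proofs for this section are in Appendix E.

**Proposition 5.1.** *Under Assumption 1, $\gamma\le C\sqrt n$. Suppose in addition that the law of $z$ is a mixture of laws with Poincaré constant at most $L$ and mean of norm at most $L$. Then $\gamma\le C$.*

The number of components is unrestricted, so the sharp formula covers data made of groups with different means and covariances.

Next, consider the model of [4]: $z\sim\mathcal N(0,\Sigma)$ and $g=z^\top\theta^*+\epsilon$, where $\theta^*$ is a unit vector supported on the core feature and $\epsilon$ is independent centered noise of variance $\sigma^2$. In this model,

$$
\mathcal C^\Sigma=\beta^\top\Sigma(\Sigma+\tau I)^{-1}\theta^*,\qquad\text{where}\qquad 1-\frac\lambda\tau=\frac1n\operatorname{tr}\big(\Sigma(\Sigma+\tau I)^{-1}\big).
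$$

**Proposition 5.2.** *In this model, under Assumption 1, $\gamma\le C$ and $\mathcal C^*=\mathcal C^\Sigma+O(1/n)$. With $R=\Sigma(\Sigma+\tau I)^{-2}$,*

$$
\varsigma^2=\frac{(\sigma^2+\tau^2\theta^{*\top}R\theta^*)\,\beta^\top R\beta+\tau^2(\beta^\top R\theta^*)^2}{1-\operatorname{tr}(\Sigma R)/n}+O(n^{-1/2}).
$$

In particular, Theorem 1(i) implies (1) for each fixed $\lambda>0$. The Gaussian sequence model used in [4] produces only the first term of the numerator, so it can underestimate the variance of $\mathcal C$.

For general data, the center cannot be taken to be $\mathcal C^\Sigma$.

**Proposition 5.3.** *There are centered distributions with linear labels that satisfy Assumptions 1 and 2 and for which, at $\lambda=1$, $\mathcal C^\Sigma\ge c$ while $\mathcal C^*=-1/40+O(1/n)$.*

In the example, the majority group has high leverage and hence a small weight $w$. The sign of $\mathcal C$ is then set by the minority.

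## 6 Conclusions

The deviation probabilities of the spurious correlation learned by ridge regression are governed by the critical value of (6), for Gaussian and non-Gaussian data alike. Two restrictions remain. The constants depend on $\lambda$, so the ridgeless limit, which [13] treats at first order, is not covered. Also, the exponent is identified only for $t\le t_0$. Beyond that range we prove only the upper bound in Theorem 1(i).

## References

[1] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

[2] R. R. Bahadur, R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 1960.

[3] Z. D. Bai, B. Q. Miao, G. M. Pan. On asymptotics of eigenvectors of large sample covariance matrix. *Ann. Probab.*, 2007.

[4] S. Bombari, M. Mondelli. Spurious correlations in high dimensional regression: The roles of regularization, simplicity bias and over-parameterization. arXiv:2502.01347.

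[5] C. Cheng, A. Montanari. Dimension free ridge regression. arXiv:2210.08571.

[6] J. M. Cornwall, R. Jackiw, E. Tomboulis. Effective action for composite operators. *Phys. Rev. D*, 1974.

[7] H. Cramér. Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Sci. Ind.*, 1938.

[8] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields*, 2018.

[9] C. Field. Small sample asymptotic expansions for multivariate M-estimates. *Ann. Statist.*, 1982.

[10] R. Geirhos et al. Shortcut learning in deep neural networks. *Nature Machine Intelligence*, 2020.

[11] V. L. Girko. *Theory of Stochastic Canonical Equations*. Kluwer, 2001.

[12] A. Guionnet, M. Maïda. A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.*, 2005.

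[13] Q. Han, X. Xu. The distribution of ridgeless least squares interpolators. arXiv:2307.02044.

[14] A. Knowles, J. Yin. Anisotropic local laws for random matrices. *Probab. Theory Related Fields*, 2017.

[15] T. Lam, N. Dörnemann, H. Dette. Central limit theorems for high-dimensional ridge regression under uniform subsampling. arXiv:2610.38763.

[16] C. Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034.

[17] A. Maillard, G. Ben Arous, G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *MSML*, 2020.

[18] T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.

[19] G. Parisi, N. Sourlas. Random magnetic fields, supersymmetry, and negative dimensions. *Phys. Rev. Lett.*, 1979.

[20] S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. *ICML*, 2020.

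[21] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 1985.

[22] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[23] C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

[24] Y. Yin, W. Zhou. Limiting behavior of bilinear forms for the resolvent of sample covariance matrices under elliptical distribution with applications. arXiv:2312.16373.

## A Additional Notation

**Moment bounds.** For a deterministic complex matrix $A$ and $q\ge2$, Minkowski's inequality over the rows gives the first bound below. The second, for square $A$, follows from $|z^\top Az|\le\|z\|\|Az\|$:

$$
\big\|\|Az\|\big\|_{L^q}\le C_q\|A\|_F,\qquad \|z^\top Az/n\|_{L^q}\le C_q\|A\|_F/\sqrt n. \tag{A.1}
$$

For any scalar random variable $\xi$, duality and Cauchy–Schwarz give

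$$
\|\mathbb E[\xi z]\|+\|\mathbb E[\xi zz^\top]\|\le C\|\xi\|_{L^2},\qquad \|\mathbb E[\xi z^{\otimes3}]\|_F\le\sqrt{n\gamma}\,\|\xi\|_{L^2}. \tag{A.2}
$$

By the covariance estimate for independent sub-Gaussian rows [22, Theorem 5.39 and Remark 5.40], there is a constant $M$ such that

$$
\mathbb P\Big(\Big\|\frac1n\sum_{i\le n}\zeta_i\zeta_i^\top\Big\|>M\Big)\le2e^{-n}. \tag{A.3}
$$

**Triples.** We use a second norm and a bilinear pairing:

$$
\|X\|_2^2=\|\phi\|^2+\frac{\|G\|_F^2+\|Q\|_F^2}{n},\qquad
\langle X,\tilde X\rangle=\phi^\top\tilde\phi+\frac{\operatorname{tr}(G\tilde G)+\operatorname{tr}(Q\tilde Q)}n .
$$

Note that $\|X\|_2\le C\|X\|$. Gradients refer to this pairing. The map $\Pi X=(\mathbf z^\top\phi,K,\kappa)$ has transpose $\Pi^\top(\xi_1,\xi_2,\xi_3)=(\mathbf z\xi_1,\mathbf z\xi_2\mathbf z^\top,\xi_3zz^\top)$. By (A.1) and (A.2),

$$
\|\Pi X\|_{L^q}\le C_q\|X\|_2,\qquad \|\mathbb E[\Pi^\top\xi]\|\le C\|\xi\|_{L^2}. \tag{A.4}
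$$

We abbreviate

$$
N=(J+K)^{-1},\qquad p=Nm,\qquad \Xi(X)=\log\mathbb EF(X),\qquad \mathbb E_F[\,\cdot\,]=\mathbb E[F\,\cdot\,]/\mathbb EF .
$$

The symbol $\partial$ denotes differentiation in the six scalars. Directly from the definition of $F$,

$$
\partial_mF=-Fp,\qquad \partial_m^2F=2\partial_KF=F(pp^\top-N),\qquad\partial_\kappa F=F/(1+\kappa). \tag{A.5}
$$

**States.** A *state* is a real triple $(B,b,\alpha)$ with $\lambda I\preceq B\preceq(\lambda+2M)I$, $\|b\|\le2M$ and $0\le\alpha\le1$. Here $(B,b)$ records the revealed samples and $\alpha$ is the fraction still hidden. The functional of a state is

$$
S(X)=s\beta^\top\mu+\nu^\top(b-B\mu)+\frac1n\Big[\operatorname{tr}\big(B(Q-P)\big)+\frac12\log\det(\mathbf JG)-\log\det Q\Big]+\alpha\,\Xi(X).
$$

The state $(\lambda I,0,1)$ gives (6). All estimates below are uniform over states.

## B Proofs for the Critical Point

Let $\mathbf B=J\otimes B$ and $j=[s\beta,b]$. By (A.5),

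$$
\begin{aligned}
\nabla_\phi S&=j-\mathbf B\phi-\alpha\mathbb E_F[\mathbf zp],\\
2\nabla_GS&=G^{-1}-\mathbf B-\alpha\mathbb E_F[\mathbf z(N-pp^\top)\mathbf z^\top],\\
\nabla_QS&=B-Q^{-1}+\alpha\mathbb E_F[zz^\top/(1+\kappa)].
\end{aligned}\tag{B.1}
$$

At an untilted point,

$$
N=\begin{pmatrix}0&w\\w&-w^2v\end{pmatrix},\qquad p=\binom0{wr},\qquad G^{-1}=\begin{pmatrix}0&Q^{-1}\\Q^{-1}&-Q^{-1}VQ^{-1}\end{pmatrix}.
$$

If also $s=0$, then $S=0$, and the nonzero blocks in (B.1) are, up to sign, the residuals of

$$
Q^{-1}=B+\alpha\mathbb E[wzz^\top],\qquad B\mu+\alpha\mathbb E[wrz]=b,\qquad \mathcal D(V)=\alpha\mathbb E[w^2r^2zz^\top]. \tag{B.2}
$$

From now on, $\mathcal D(H)=Q^{-1}HQ^{-1}-\frac\alpha n\mathbb E[w^2(z^\top Hz)zz^\top]$.

**Lemma B.1.** *The system (B.2) has a unique untilted solution $X(0)=[\mu,V,Q]$. It satisfies $\|X(0)\|+\|Q^{-1}\|\le C$ and $V\succeq0$. At this solution, $\mathcal D^{-1}$ is bounded by $C$ on complex matrices, in both the Frobenius and the operator norm.*

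*If an untilted point $\tilde X$ has $\|\tilde X\|,\|\tilde Q^{-1}\|\le M_1$ and solves (B.2) up to residuals of norm at most $\delta$, then $\|\tilde X-X(0)\|\le C_{M_1}\delta$.*

*Proof.* For small $c$, the map $Q\mapsto(B+\alpha\mathbb E[wzz^\top])^{-1}$ preserves the set $\{cI\preceq Q\preceq\lambda^{-1}I\}$. It has a fixed point by Brouwer's theorem.

Suppose that $\tilde Q\succ0$ solves the same equation with a matrix $\tilde B\succeq B/a$, where $a\ge1$. Let $a'$ be the least number with $\tilde Q\preceq a'Q$. If $a'>a$, then $\tilde w\ge w/a'$, so $\tilde Q^{-1}\succ Q^{-1}/a'$, which contradicts minimality. Hence $\tilde Q\preceq aQ$. Exchanging the two solutions gives uniqueness, and also

$$
\|\tilde Q-Q\|\le C\|\tilde B-B\|\qquad\text{if }\|\tilde B-B\|\le\lambda/2. \tag{B.3}
$$

Since $|z^\top Hz|^2\le n\kappa\|Q^{-1/2}Hz\|^2$ and $w\kappa\le1$,

$$
0\le\frac\alpha n\mathbb E[w^2|z^\top Hz|^2]\le\operatorname{tr}\big(H^*Q^{-1}H(Q^{-1}-B)\big).
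$$

Therefore $\operatorname{tr}(H^*\mathcal D(H))\ge\operatorname{tr}(H^*Q^{-1}HB)\ge\lambda^2\|H\|_F^2$, which is the Frobenius bound. The same inequality shows that the Neumann series of $\mathcal D^{-1}$ around $H\mapsto QHQ$ converges. Thus $\mathcal D^{-1}$ preserves positive semidefiniteness. By (A.1) and (A.2),

$$
\|H\|\le C\|\mathcal D(H)\|+C\|H\|_F/\sqrt n\le C\|\mathcal D(H)\|.
$$

The last two equations of (B.2) now determine bounded $\mu$ and $V\succeq0$.

For the final claim we may assume $\delta\le\lambda/2$. Then (B.3) gives $\|\tilde Q-Q\|\le C\delta$, hence $\|\tilde w-w\|_{L^q}\le C_q\delta$. Subtracting the second equations gives $Q^{-1}(\tilde\mu-\mu)=O(\delta)$. Subtracting the third gives $\mathcal D(\tilde V-V)=O(\delta)$. ∎

Fix a constant $M_1$ such that the convex set of untilted points with $\|X\|\le M_1$ and $Q\succeq I/M_1$ contains every solution $[\mu,V,Q]$ of Lemma B.1. We also require it to contain all the updates

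$$
\Big[\mu-\frac{w_\circ r_\circ}nQz_\circ,\ \ Q^+Q^{-1}VQ^{-1}Q^+,\ \ Q^+\Big],\qquad Q^+=\Big(Q^{-1}+\frac{z_\circ z_\circ^\top}n\Big)^{-1}, \tag{B.4}
$$

of these solutions with $\|z_\circ\|^2\le Mn$ and $|w_\circ r_\circ|\le\sqrt n$. Let $\mathcal X$ be the complex $\varepsilon_0$-neighborhood of this set in $\|\cdot\|$. It is convex.

**Lemma B.2.** *For a small constant $\varepsilon_0$, the following hold on $\mathcal X$. For every value of $\zeta$, $\log F$ is holomorphic and $\|N\|+|1+\kappa|^{-1}\le C$. Moreover $\|F-1\|_{L^8}\le1/5$, and $\|\partial^kF\|_{L^4}\le C$ for $k\le4$. The function $\Xi$ is holomorphic, with*

$$
\|\nabla\Xi\|\le C,\qquad\|\nabla^2\Xi\,\dot X\|\le C\|\dot X\|_2 . \tag{B.5}
$$

*Proof.* Let $\bar\kappa\ge\|z\|^2/(nM_1)$ be the value of $\kappa$ at an untilted point of the above set within distance $\varepsilon_0$. With constants independent of $\varepsilon_0$,

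$$
|\kappa-\bar\kappa|+|\pi-\bar\kappa|+|u|\le C\varepsilon_0\bar\kappa,\qquad |v|\le C\bar\kappa .
$$

Thus $1+\kappa=(1+\bar\kappa)(1+O(\varepsilon_0))$ and

$$
\det(I+JK)=(1+\pi)^2-uv=(1+\bar\kappa)^2(1+O(\varepsilon_0)).
$$

It follows that $\|N\|\le C$, $|N_{11}|\le C\varepsilon_0$, and

$$
|\log F|\le C\big(\varepsilon_0+\varepsilon_0|r|^2+|r||\eta|+|\eta|^2\big).
$$

Since $\|r\|_{\psi_2}\le C$ and $\|\eta\|_{\psi_2}\le C\varepsilon_0$, the right side has sub-exponential norm $O(\varepsilon_0)$. This gives the $L^8$ bound. Each derivative of $F$ equals $F$ times a polynomial in $m$, $N$ and $(1+\kappa)^{-1}$, which gives the $L^4$ bounds. These justify differentiation under the expectation. Finally, (B.5) follows from $\nabla\Xi=\mathbb E[\Pi^\top\partial F]/\mathbb EF$ and (A.4). ∎

**Lemma B.3.** *There are $\varepsilon,s_1>0$ with the following property. For $|s|<2s_1$, $S$ has a unique critical point $X(s)$ in the ball $\mathcal B=\{\|X-X(0)\|\le\varepsilon\}\subset\mathcal X$. It is holomorphic in $s$ and real for real $s$. The critical value $\Psi(s)$ satisfies $\Psi'(s)=\beta^\top\mu(s)$ and $|\Psi(s)|\le C|s|$. For all $X\in\mathcal B$,*

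$$
|S(X)-\Psi(s)|\le C\|\nabla S(X)\|_2^2 . \tag{B.6}
$$

*Proof.* The Hessian does not depend on $s$. It equals $\mathcal H=\mathcal H^0+\alpha\nabla^2\Xi$, where

$$
\mathcal H^0\dot X=\big(-\mathbf B\dot\phi,\ -\tfrac12G^{-1}\dot GG^{-1},\ Q^{-1}\dot QQ^{-1}\big).
$$

We first invert it at $X(0)$. Dots denote derivatives in the direction $\dot X$. From $\dot N=-N\dot KN$ and $\dot p=N(\dot m-\dot Kp)$ we get

$$
\dot p_1=w\dot\eta-w^2r\dot u,\qquad \dot p_2=w\dot r-w^2r\dot\pi-wv\dot p_1 .
$$

The derivative $\rho$ of $F/\mathbb EF$ is the centered version of

$$
w(\dot\kappa-\dot\pi)+\tfrac12w^2(v+r^2)\dot u-wr\dot\eta. \tag{B.7}
$$

Differentiating (B.1), the blocks of $\mathcal H\dot X$ are

$$
\begin{aligned}
-2(\mathcal H\dot X)_{G,11}&=\mathcal D(\dot U),\\
-(\mathcal H\dot X)_\mu&=Q^{-1}\dot\nu-\alpha\mathbb E[w^2r\dot uz],\\
-2(\mathcal H\dot X)_{G,12}&=\mathcal D(\dot P^\top)-Q^{-1}\dot UQ^{-1}VQ^{-1}+\alpha\mathbb E[(w\rho+w^3v\dot u-wr\dot p_1)zz^\top],\\
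(\mathcal H\dot X)_Q&=\mathcal D(\dot Q)+\alpha\mathbb E[w\rho zz^\top],\\
-(\mathcal H\dot X)_\nu&=Q^{-1}\dot\mu+\alpha\mathbb E[(wr\rho-w^2r\dot\pi-wv\dot p_1)z],\\
-2(\mathcal H\dot X)_{G,22}&=\mathcal D(\dot V)+\text{terms not involving }\dot V .
\end{aligned}\tag{B.8}
$$

This system is triangular. The first line determines $\dot U$, and the second then determines $\dot\nu$. In the third line minus the fourth, $\rho$ cancels, which determines $\dot P^\top-\dot Q$. Now $\rho$ is known from (B.7), and the last three lines determine $\dot Q$, $\dot\mu$ and $\dot V$ in turn.

By Lemma B.1 and (A.4), each step is bounded in $\|\cdot\|_2$. Hence $\|\dot X\|_2\le C\|\mathcal H\dot X\|_2$. Using (B.5), we also get

$$
\|\dot X\|\le C\|\mathcal H^0\dot X\|\le C\|\mathcal H\dot X\|+C\|\dot X\|_2\le C\|\mathcal H\dot X\|.
$$

On a ball of constant radius around $X(0)$, the Hessian is holomorphic and bounded as an operator for both norms. By Cauchy's estimate, $\mathcal H(X)-\mathcal H(X(0))=O(\|X-X(0)\|)$ in both operator norms. So, for small $\varepsilon$, the map

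$$
X\mapsto X-\mathcal H(X(0))^{-1}\nabla S(X)
$$

is a $\frac12$-contraction on $\mathcal B$ for both norms. It moves $X(0)$ by $O(|s|)$, so it preserves $\mathcal B$ if $s_1$ is small. Its iterates from $X(0)$ are holomorphic in $s$ and real for real $s$, and so is their limit $X(s)$.

The contraction property gives $\|X-X(s)\|_2\le C\|\nabla S(X)\|_2$. Taylor's formula at $X(s)$ then gives (B.6). Finally, $\Psi(0)=0$, and criticality gives $\Psi'=\beta^\top\mu(s)$. ∎

**Lemma B.4.** *At $X(0)$, let $f=z^\top Q\beta$, $H=\mathcal D^{-1}(\alpha\mathbb E[w^2rfzz^\top])$ and $h=z^\top Hz/n$. Then*

$$
\Psi''(0)=\alpha\operatorname{Var}\big(w(rf+h)\big)+\alpha\mathbb E[w^2vf^2]+\frac1n\operatorname{tr}\big(H\mathcal D(H)\big).
$$

*Under Assumption 2, for $s=a+i\omega$ in a disc of constant radius around $0$,*

$$
\operatorname{Re}\Psi''(s)\ge c\alpha,\qquad \operatorname{Re}\Psi(s)\le\Psi(a)-c\alpha\omega^2 . \tag{B.9}
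$$

*Proof.* Differentiate $\nabla S(X(s))=0$ at $s=0$. The second line of (B.8) equals $\beta$, and the other lines vanish. This gives $\dot U=0$, $\dot\eta=f$, $\dot p_1=wf$ and $\dot P^\top-\dot Q=H$. By (B.7), $-\rho$ is the centered version of $w(rf+h)$. The fifth line gives

$$
\Psi''(0)=\beta^\top\dot\mu=\alpha\mathbb E\big[-wrf\rho+w^2rf\dot\pi+w^2vf^2\big].
$$

By the symmetry of $\mathcal D$ and the fourth line,

$$
\alpha\mathbb E[w^2rf\dot\pi]=\frac1n\operatorname{tr}\big(\mathcal D(H)(H+\dot Q)\big)=\frac1n\operatorname{tr}\big(H\mathcal D(H)\big)-\alpha\mathbb E[wh\rho].
$$

This proves the formula. Its three terms are nonnegative.

Under Assumption 2, conditioning on $z$ and Cauchy–Schwarz give

$$
\operatorname{Var}\big(w(rf+h)\big)\ge\frac{\mathbb E[w^2f^2]}L\ge\frac{(\mathbb Ef^2)^2}{L\,\mathbb E[(1+\kappa)^2f^2]}\ge c .
$$

By (B.1), $\Psi'(s)=\beta^\top B^{-1}b-\alpha\beta^\top B^{-1}\mathbb E_F[p_2z]$, which is a constant plus $O(\alpha)$. Cauchy's estimate gives $|\Psi'''|\le C\alpha$ for $|s|\le s_1$, and the first inequality in (B.9) follows. The second follows by integrating twice in $\omega$, since $\Psi'(a)$ is real. ∎

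Applying these lemmas to the state $(\lambda I,0,1)$ proves Proposition 4.1.

## C Proofs for the Laplace Transform

**Lemma C.1 (Revealing one sample).** *Let $(B,b,\alpha)$ be a state with $B\preceq(\lambda+M)I$, $\|b\|\le M$ and $\alpha\ge1/n$. Let $\zeta_\circ=(z_\circ,g_\circ)$ be a new sample. On the event $\mathcal G_0=\{\|\zeta_\circ\|^2\le Mn\}$, let $S^+$ and $\Psi^+$ belong to the state*

$$
\big(B+z_\circ z_\circ^\top/n,\ \ b+g_\circ z_\circ/n,\ \ \alpha-1/n\big).
$$

*For a small constant $s_0$ and all complex $|s|\le s_0$,*

$$
\Big|\mathbb E\big[\mathbf 1_{\mathcal G_0}e^{n\Psi^+(s)-n\Psi(s)}\big]-1\Big|\le\frac{C\gamma|s|}n+Ce^{-cn}.
$$

*Proof.* Write $X=X(s)$. A subscript $\circ$ means evaluation at $X$ and $\zeta_\circ$. The expectation defining $\Xi$ is over an independent sample $\zeta$.

Set $Y=1+\sup_{|s|\le s_1/2}\|m_\circ\|$. By Cauchy's formula, this supremum is at most twice the average of $\|m_\circ\|$ over the circle $|s|=s_1$. Hence $\|Y\|_{\psi_2}\le C$. We work on

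$$
\mathcal G=\mathcal G_0\cap\{Y\le\delta\sqrt n\},
$$

where the constant $\delta\le1$ is chosen in Step 2. Then $\mathbb P(\mathcal G^c)\le Ce^{-cn}$.

*Step 1: a trial point.* Define $X^+=(\phi+e,G^+,Q^+)$ by

$$
e=-\frac{G\mathbf z_\circ p_\circ}n,\qquad G^+=G-\frac{G\mathbf z_\circ N_\circ\mathbf z_\circ^\top G}n,\qquad Q^+=Q-\frac{Qz_\circ z_\circ^\top Q}{n(1+\kappa_\circ)} .
$$

The matrix updates have bounded norm and rank at most two. Thus $\Delta=X^+-X$ satisfies $\|\Delta\|\le C$ and $\|\Delta\|_2\le CY/\sqrt n$.

By Woodbury's identity, the matrices

$$
\Gamma=G^{-1}-\mathbf B,\qquad W=Q^{-1}-B
$$

are unchanged when both the point and the state are updated. Since $X$ is critical,

$$
\alpha\nabla\Xi(X)=(\mathbf B\phi-j,\,-\Gamma/2,\,W),\qquad
\alpha\,\frac{\mathbb E[\mathbf z(\partial_m^2F)\mathbf z^\top]}{\mathbb EF}=-\Gamma, \tag{C.1}
$$

where the second identity uses (A.5).

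At $X^+$, the vector $m$ of the new sample is $m_\circ-K_\circ p_\circ=Jp_\circ$. The new sample therefore contributes $-\mathbf z_\circ p_\circ/n=G^{-1}e$ to $\nabla_\phi S^+$. Consequently,

$$
\nabla S^+(X^+)=(\alpha-1/n)\nabla\Xi(X^+)-\alpha\nabla\Xi(X)+(\Gamma e,0,0). \tag{C.2}
$$

Whenever $X^+\in\mathcal X$, convexity of $\mathcal X$ and (B.5) give

$$
\|\nabla S^+(X^+)\|\le CY/\sqrt n . \tag{C.3}
$$

*Step 2: location and value of the trial point.* At $s=0$, the point $X^+$ is (B.4). It is untilted and lies in $\mathcal X$. By (C.3) and Lemma B.1, it is within $C\delta$ of the solution of (B.2) for the new state.

Also, $X^+$ is bounded and holomorphic for $|s|\le s_1/2$, so it differs by $O(|s|)$ from its value at $s=0$. We fix constants $\delta$ and $s_2\le s_1/2$ such that, for $|s|\le s_2$, the point $X^+$ lies in the ball $\mathcal B$ of the new state.

We now compute $S^+(X^+)-S(X)$. The terms that are quadratic in $\phi$ change by

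$$
e^\top(j-\mathbf B\phi)-\frac12e^\top\mathbf Be-\frac{p_\circ^\top Jp_\circ}{2n}
=e^\top(j-\mathbf B\phi)+\frac12e^\top\Gamma e-\frac{m_\circ^\top N_\circ m_\circ}{2n}.
$$

The trace term equals $\frac12\operatorname{tr}(\Gamma G)-\operatorname{tr}(WQ)$, with the same $\Gamma$ and $W$ before and after the update. The log-determinants change by $\log(1+\kappa_\circ)-\frac12\log\det(I+JK_\circ)$. Here the branches agree at $s=0$, and hence for all $|s|\le s_2$. Using (C.1), we obtain

$$
nS^+(X^+)-n\Psi=\log F_\circ-\Xi(X)+\mathcal E_1,
$$

where

$$
\mathcal E_1=\Xi(X)-\Xi(X^+)+n\alpha\big[\Xi(X^+)-\Xi(X)-\langle\nabla\Xi(X),\Delta\rangle\big]+\frac n2e^\top\Gamma e .
$$

Define

$$
\mathcal E(s)=n\Psi^+(s)-n\Psi(s)-\log F_\circ+\Xi(X).
$$

This function is holomorphic and vanishes at $0$. By (B.6), (B.5) and (C.3),

$$
|\mathcal E|\le|\mathcal E_1|+Cn\|\nabla S^+(X^+)\|_2^2\le CY^2 . \tag{C.4}
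$$

*Step 3: the error is small in mean.* We claim that, for each $|s|\le s_2$,

$$
\|\mathbf 1_{\mathcal G}\,\mathcal E(s)\|_{L^{3/2}}\le C\gamma/n . \tag{C.5}
$$

Let $\chi=\mathbf z^\top G\mathbf z_\circ/n$. Passing from $X$ to $X^+$ changes the scalars of $\zeta$ by

$$
\Delta m=-\chi p_\circ,\qquad\Delta K=-\chi N_\circ\chi^\top,\qquad\Delta\kappa=-\frac{(z^\top Qz_\circ/n)^2}{1+\kappa_\circ}.
$$

For fixed $\zeta_\circ$ in $\mathcal G$, their $L^q$ norms over $\zeta$ are $O(Y/\sqrt n)$, $O(1/n)$ and $O(1/n)$, respectively.

Put

$$
\mathcal R=\frac{\mathbb EF(X^+)}{\mathbb EF(X)}-1,\qquad Y_1=Y\big(Y+\|\mathbf z_\circ^\top G\nabla_\phi\Xi(X)\|\big).
$$

The vector $G\nabla_\phi\Xi(X)$ is deterministic and bounded, so all moments of $Y_1$ are bounded. We have $\langle\nabla\Xi(X),\Delta\rangle=O(Y_1/n)$. A first-order Taylor expansion along the segment from $X$ to $X^+$ therefore gives $|\mathcal R|\le CY_1/n$. Lemma B.2 also gives $|\mathcal R|\le1/2$.

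Expanding to third order and using (C.1),

$$
\alpha\mathcal R=\alpha\langle\nabla\Xi(X),\Delta\rangle-\tfrac12e^\top\Gamma e+\alpha\mathcal R_3+O(Y^4/n^2).
$$

Here $\mathcal R_3$ collects the terms of type $\Delta m\,\Delta K$, $\Delta m\,\Delta\kappa$ and $(\Delta m)^3$. Since $\Xi(X^+)-\Xi(X)=\mathcal R+O(|\mathcal R|^2)$, the terms $e^\top\Gamma e$ cancel in $\mathcal E_1$, and

$$
\mathcal E_1=n\alpha\mathcal R_3+O(Y_1^2/n).
$$

The quantity $n\mathcal R_3$ is a sum of a bounded number of terms

$$
n^{-2}\,\xi_\circ\,\langle T,z_\circ^{\otimes3}\rangle,\qquad T=\mathbb E[\xi\,A_1z\otimes A_2z\otimes A_3z].
$$

In each term, $|\xi_\circ|\le CY^3$, the variable $\xi$ is a partial derivative of $F$ at $X$ divided by $\mathbb EF$, and each $A_l$ is $Q$ or a block of $G$. The tensor $T$ is deterministic, and $\|T\|_F\le C\sqrt{n\gamma}$ by (A.2). By (3), $\|\langle T,z_\circ^{\otimes3}\rangle\|_{L^2}\le Cn\gamma$. Hölder's inequality gives $\|\mathbf 1_{\mathcal G}\mathcal E_1\|_{L^{3/2}}\le C\gamma/n$.

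For the gradient, we expand $\partial F(X^+)$ to first order. By (A.4) and the bound on $\mathcal R$,

$$
\nabla\Xi(X^+)-\nabla\Xi(X)=\frac{\mathbb E[\Pi^\top(\partial_m\partial F)\Delta m]}{\mathbb EF}+O(Y_1/n)
$$

in the norm $\|\cdot\|$. After multiplication by $\alpha$, the vector component of the main term is $-\Gamma e$, by (C.1). It cancels in (C.2).

Each matrix block of the main term is a sum of a bounded number of terms $O(Y/n)\,T(z_\circ)$. Here $T(z_\circ)=\mathbb E[\xi(z_\circ^\top Az)zz^\top]$, with $\xi$ and $A$ as above. By (A.2), the linear map $z_\circ\mapsto T(z_\circ)$ has Frobenius norm at most $C\sqrt{n\gamma}$. By (A.1), the $L^q$ norms of $\|T(z_\circ)\|_F$ obey the same bound. Thus the right side of

$$
n\|\nabla S^+(X^+)\|_2^2\le\frac{CY_1^2}n+\frac{CY^2}{n^2}\sum_T\|T(z_\circ)\|_F^2
$$

has $L^{3/2}$ norm $O(\gamma/n)$. Together with (C.4), this proves (C.5).

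*Step 4: taking the expectation.* Apply Cauchy's formula to $\mathcal E(s)/s$ on the circle $|s|=s_2$. For $|s|\le s_2/2$, the bounds (C.4) and (C.5) improve to

$$
|\mathcal E(s)|\le C|s|Y^2,\qquad\|\mathbf 1_{\mathcal G}\mathcal E(s)\|_{L^{3/2}}\le C\gamma|s|/n .
$$

On $\mathcal G$ we have $e^{n\Psi^+-n\Psi}=(F_\circ/\mathbb EF)\,e^{\mathcal E}$, and $F_\circ/\mathbb EF$ has mean one. For small $s_0$,

$$
\mathbb E\big[\mathbf 1_{\mathcal G}|F_\circ||e^{\mathcal E}-1|\big]\le\|F_\circ\|_{L^6}\,\big\|e^{C|s|Y^2}\big\|_{L^6}\,\|\mathbf 1_{\mathcal G}\mathcal E\|_{L^{3/2}}\le\frac{C\gamma|s|}n .
$$

Also $\mathbb E[\mathbf 1_{\mathcal G^c}|F_\circ|]\le Ce^{-cn}$. Finally, $|\Psi|+|\Psi^+|\le C|s|$ on $\mathcal G_0$, so the event $\mathcal G_0\setminus\mathcal G$ contributes at most $Ce^{Cns_0-cn}$. These constants do not depend on $s_0$, which we may decrease. ∎

**Proof of Theorem 2.** For $0\le k\le n$, let $\mathcal A_k$ be the event $\|n^{-1}\sum_{i\le k}\zeta_i\zeta_i^\top\|\le M$. On it, let $\Psi_k$ be the critical value of the state

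$$
\Big(\lambda I+\frac1n\sum_{i\le k}z_iz_i^\top,\ \ \frac1n\sum_{i\le k}g_iz_i,\ \ 1-\frac kn\Big).
$$

Put $Z_k(s)=\mathbb E[\mathbf 1_{\mathcal A_k}e^{n\Psi_k(s)}]$, so that $Z_0=e^{n\Lambda}$. We take $s_0$ small enough that factors $e^{Cns_0}$ are absorbed by terms $e^{-cn}$.

When $\alpha=0$, (B.1) gives $\mu(s)=B^{-1}b$. Hence $\Psi_n(s)=s\mathcal C$. Comparing the ridge objective at $\hat\theta$ and at $0$ gives $\lambda\|\hat\theta\|^2\le n^{-1}\sum_ig_i^2$. Thus $n|\mathcal C|\le C\sum_i(1+g_i^2)$ and $\mathbb Ee^{2n|s\mathcal C|}\le e^{Cn|s|}$. By Cauchy–Schwarz and (A.3),

$$
|Z_n(s)-\mathbb Ee^{ns\mathcal C}|\le Ce^{-cn}.
$$

The event $\mathcal A_{k+1}$ is contained in $\mathcal A_k\cap\{\|\zeta_{k+1}\|^2\le Mn\}$, and the difference has probability at most $2e^{-n}$. Condition on the first $k$ samples and apply Lemma C.1:

$$
|Z_{k+1}(s)-Z_k(s)|\le\frac{C\gamma|s|}n\,\mathbb E\big[\mathbf 1_{\mathcal A_k}e^{n\operatorname{Re}\Psi_k(s)}\big]+Ce^{-cn}. \tag{C.6}
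$$

For real $s$ we have $Z_k\ge\frac12e^{-Cn|s|}$. Therefore $|Z_{k+1}/Z_k-1|\le C\gamma|s|/n+Ce^{-cn}$, which is at most $1/2$ because $\gamma\le C\sqrt n$. Summing logarithms gives

$$
|\log Z_k(s)-n\Lambda(s)|\le C\gamma|s|+Ce^{-cn}\qquad\text{for all }k .
$$

This proves (7).

For $s=a+i\omega$, by (B.9), the expectation in (C.6) is at most

$$
Z_k(a)\,e^{-c(n-k)\omega^2}\le Ce^{n\Lambda(a)+C\gamma|a|}e^{-c(n-k)\omega^2}.
$$

Since $\sum_{k<n}e^{-c(n-k)\omega^2}\le Cn/(1+n\omega^2)$, summing (C.6) proves (8). ∎

## D Proof of Theorem 1

Let $\bar\Lambda(s)=\Lambda(s)-s\mathcal C^*$. By Cauchy's estimate, its second and third derivatives are bounded for $|s|\le s_0$. By (7) and $\gamma\le C\sqrt n$, for real $s$,

$$
\big|\log\mathbb Ee^{ns(\mathcal C-\mathcal C^*)}-n\bar\Lambda(s)\big|\le C(1+\sqrt n|s|). \tag{D.1}
$$

**Part (i).** By (D.1), the logarithm of the Laplace transform is at most $C(1+ns^2)$. Apply Chernoff's bound with $s=\pm c\min(t,1)$.

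For the remaining parts, (B.9) gives $c\le\Lambda''\le C$ on $[-s_0,s_0]$. We treat the upper tail, since the lower tail follows by replacing $\beta$ with $-\beta$. For small $t\ge0$, let $s_t\asymp t$ solve $\bar\Lambda'(s_t)=t$. Then $I'(t)=s_t$, and Taylor's formula gives

$$
I(t)=\tfrac12\Lambda''(s_t)s_t^2\,(1+O(t))=\frac{t^2}{2\varsigma^2}(1+O(t)). \tag{D.2}
$$

**Part (ii).** Set

$$
\mathcal W=n(\mathcal C-\mathcal C^*-t),\qquad \ell(s)=\bar\Lambda(s)-st,\qquad a=s_t+n^{-1/2},\qquad\omega_0=s_0/2 .
$$

Then $a\le s_0/2$, $\gamma a\le C$ and $e^{n\ell(a)}\le Ce^{-nI(t)}$. The probability of interest is $\mathbb E[e^{a\mathcal W}\varphi(\mathcal W)]$, where

$$
\varphi(u)=e^{-au}\mathbf 1_{u\ge0}=\int_0^\infty ae^{-al}\,\mathbf 1_{[0,l]}(u)\,dl .
$$

We use Selberg's functions [21]. The indicator of any compact interval has a continuous integrable majorant and minorant, each at $L^1$ distance $2\pi/\omega_0$ from it, whose Fourier transforms vanish outside $[-\omega_0,\omega_0]$. Averaging them over $l$ gives functions $\varphi_-\le\varphi\le\varphi_+$ with the same properties.

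Write $s=a+i\omega$ and $\hat\varphi(\omega)=\int\varphi(u)e^{-i\omega u}du=1/s$. Then $\hat\varphi_\pm(\omega)=1/s+O(1)$, which is $O(1/|s|)$ for $|\omega|\le\omega_0$. By Fourier inversion, the probability lies between the two numbers

$$
\frac1{2\pi}\int_{-\omega_0}^{\omega_0}\hat\varphi_\pm(\omega)\,\mathbb Ee^{s\mathcal W}\,d\omega .
$$

We make three replacements in this integral.

1. By (8), replacing $\mathbb Ee^{s\mathcal W}$ with $e^{n\ell(s)}$ costs $O(\gamma n^{-1/2}e^{-nI(t)})$.
2. By (B.9), $|e^{n\ell(s)}|\le Ce^{-nI(t)-cn\omega^2}$. So replacing $\hat\varphi_\pm$ with $1/s$ costs $O(n^{-1/2}e^{-nI(t)})$.
3. Replacing $\ell(s)$ with $-I(t)+\frac12\Lambda''(s_t)(s-s_t)^2$ changes the exponential by at most $Cn|s-s_t|^3e^{-nI(t)-cn\omega^2}$. Since $|s-s_t|\le|s|$ and $|s-s_t|^2=n^{-1}+\omega^2$, this also costs $O(n^{-1/2}e^{-nI(t)})$.

Extending the resulting integral to the whole line has a smaller cost. By Laplace inversion for the normal law, it then equals $e^{-nI(t)}\mathcal M(q)$, where

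$$
\mathcal M(q)=e^{q^2/2}\bar\Phi(q),\qquad q=s_t\sqrt{n\Lambda''(s_t)}\asymp t\sqrt n .
$$

The Mills ratio satisfies $\mathcal M(q)\asymp(1+q)^{-1}$ and $|\mathcal M'(q)|\le C(1+q)^{-2}$. By (D.2), $\sqrt{2nI(t)}=q(1+O(t))$, so $\mathcal M(q)=\mathcal M(\sqrt{2nI(t)})+O(n^{-1/2})$. We conclude that

$$
\Big|\mathbb P(\mathcal C-\mathcal C^*\ge t)-\bar\Phi\big(\sqrt{2nI(t)}\big)\Big|\le\frac{C\gamma}{\sqrt n}e^{-nI(t)}. \tag{D.3}
$$

Dividing by $\bar\Phi(\sqrt{2nI(t)})\asymp e^{-nI(t)}/(1+t\sqrt n)$ proves (ii).

**Part (iii).** The upper bound follows from (D.1) and Chernoff's bound at $s_t$.

For the lower bound, let $q=t\sqrt n$, $\delta=A\sqrt{(1+q)/n}$ and $s=s_{t+\delta}$, where $A\ge1$ is a constant. Let $\mathbb P_s$ have density proportional to $e^{ns\mathcal C}$. By (D.1), for small real $u$,

$$
\log\mathbb E_se^{nu(\mathcal C-\mathcal C^*-t-\delta)}\le C_1nu^2+C\big(1+\sqrt n(s+|u|)\big).
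$$

Taking $u=\pm\delta/(2C_1)$ gives

$$
\mathbb P_s\big(|\mathcal C-\mathcal C^*-t-\delta|>\delta\big)\le2\exp\big(-(cA^2-CA)(1+q)\big)\le\tfrac12
$$

for large $A$. Since $\delta=O(n^{-1/4})$, all arguments lie in the allowed range. Undoing the change of measure,

$$
\mathbb P(\mathcal C-\mathcal C^*\ge t)\ge\tfrac12\exp\big(-nI(t+\delta)-ns\delta-C(1+\sqrt n\,s)\big).
$$

Finally, $I(t+\delta)\le I(t)+s\delta$ and $ns\delta+\sqrt n\,s\le C(1+q)^{3/2}$. This proves (iii).

**Part (iv).** For $t\le t_0/\gamma$, (D.2) gives $|\bar\Phi(\sqrt{2nI(t)})-\bar\Phi(t\sqrt n/\varsigma)|\le C/\sqrt n$, and we apply (D.3). For larger $t$, the tail of $\mathcal C$ (by part (i)) and the normal tail are both at most $Ce^{-cn/\gamma^2}\le C\gamma/\sqrt n$. ∎

## E Proofs for Section 5

**Proof of Proposition 5.1.** By duality, the supremum in (3) equals $\sup_{\|\xi\|_{L^2}\le1}\|\mathbb E[\xi z^{\otimes3}]\|_F^2$. With an independent copy $(\xi',z')$,

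$$
\|\mathbb E[\xi z^{\otimes3}]\|_F^2=\mathbb E[\xi\xi'(z^\top z')^3]\le\|(z^\top z')^3\|_{L^2}\le Cn^{3/2}.
$$

For the second claim, it suffices to treat one mixture component and a symmetric tensor $T$ with slices $T_l$ and $\|T\|_F\le1$. The second moment matrix of the component is bounded. So, for symmetric $A$, the Poincaré inequality gives $\operatorname{Var}(z^\top Az)\le C\|A\|_F^2$, and also $|\mathbb Ez^\top Az|\le C\sqrt n\|A\|_F$. Applying the Poincaré inequality again,

$$
\operatorname{Var}\langle T,z^{\otimes3}\rangle\le9L\sum_l\mathbb E(z^\top T_lz)^2\le Cn .
$$

Writing $z^{(l)}$ for the coordinates of $z$, the mean satisfies

$$
|\mathbb E\langle T,z^{\otimes3}\rangle|\le\sum_l\big|\operatorname{Cov}(z^{(l)},z^\top T_lz)\big|+\sum_l|\mathbb Ez^{(l)}|\,|\mathbb Ez^\top T_lz|\le C\sqrt n .
$$

Hence $\gamma\le C$. ∎

**Proof of Proposition 5.2.** The bound on $\gamma$ follows from the Gaussian Poincaré inequality and Proposition 5.1. Note that $\lambda\le\tau\le\lambda+\operatorname{tr}(\Sigma)/n\le C$.

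Let $\bar w=\lambda/\tau$, $\tilde Q=(\lambda I+\bar w\Sigma)^{-1}$ and $\tilde\kappa=z^\top\tilde Qz/n$. The definition of $\tau$ gives $1+\mathbb E\tilde\kappa=1/\bar w$. By Gaussianity,

$$
\|\tilde\kappa-\mathbb E\tilde\kappa\|_{L^q}=O(n^{-1/2}),\qquad\mathbb E[(\tilde\kappa-\mathbb E\tilde\kappa)zz^\top]=2\Sigma\tilde Q\Sigma/n .
$$

A second-order expansion gives $\mathbb E[zz^\top/(1+\tilde\kappa)]=\bar w\Sigma+O(1/n)$. By (B.3), $\|Q_*-\tilde Q\|\le C/n$. For linear labels, $\mu_*=(I-\lambda Q_*)\theta^*$, and therefore $\mathcal C^*=\mathcal C^\Sigma+O(1/n)$.

The matrices $Q_*,V_*,H$ have bounded operator norm. Hence $w,v,h$ are within $O(n^{-1/2})$ of constants $\bar w,\bar v,\bar h$ in every $L^q$. Let $\vartheta=\operatorname{tr}(\Sigma R)/n\le1-\bar w$. Multiply the equations for $V_*$ and $H$ by $Q_*\Sigma Q_*/n$ and take traces. Up to errors $O(n^{-1/2})$,

$$
\bar v=\vartheta(\bar v+\mathbb Er^2),\qquad\bar h=\vartheta(\bar h+\mathbb E[rf]).
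$$

The last term of (5) equals $\mathbb E[w^2rfh]$. Since $z$ is Gaussian and the noise is independent and centered, $\operatorname{Var}(rf)=\mathbb Er^2\,\mathbb Ef^2+(\mathbb E[rf])^2$. Thus

$$
\varsigma^2=\bar w^2\,\frac{\mathbb Er^2\,\mathbb Ef^2+(\mathbb E[rf])^2}{1-\vartheta}+O(n^{-1/2}).
$$

It remains to substitute the following values, each valid up to $O(1/n)$:

$$
\mathbb Er^2=\sigma^2+\tau^2\theta^{*\top}R\theta^*,\qquad \bar w^2\mathbb Ef^2=\beta^\top R\beta,\qquad \bar w\,\mathbb E[rf]=-\tau\beta^\top R\theta^* .
$$

This gives the stated formula. ∎

**Proof of Proposition 5.3.** Take $D-2=5n/2$. Let the first core coordinate $x^{(1)}$ be a uniform sign, and let $g=x^{(1)}+\epsilon$ with independent standard normal noise. The rest of the input is drawn as follows.

- With probability $2/3$, set $y^{(1)}=x^{(1)}$, and let the other $D-2$ coordinates be independent uniform signs multiplied by $\sqrt{3/2}$.
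- With probability $1/3$, set $y^{(1)}=-x^{(1)}$, and let the other coordinates be zero.

The covariance is the identity, except for a correlation $1/3$ between $x^{(1)}$ and $y^{(1)}$. The vector $\beta$ has a single nonzero entry, equal to $1/3$, at $y^{(1)}$. Both assumptions hold, and

$$
\mathcal C^\Sigma=\frac{\tau}{9(1+\tau)^2-1}\ge c .
$$

List $x^{(1)},y^{(1)}$ first, and take

$$
\tilde Q^{-1}=\begin{pmatrix}3/2&-1/6\\-1/6&3/2\end{pmatrix}\oplus\frac54I_{D-2}.
$$

The corresponding weight $w$ is $1/4+O(1/n)$ in the first group and $1+O(1/n)$ in the second. So $\tilde Q$ solves the first equation of (4), with $\lambda=1$, up to $O(1/n)$. By (B.3) and $\mu_*=(I-Q_*)\theta^*$,

$$
\mathcal C^*=-\tfrac13\tilde Q_{21}+O(1/n)=-\tfrac1{40}+O(1/n).
$$

This completes the proof. ∎
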